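# A DIRECT PROOF OF BORWEIN'S THEOREM ON CONVEX RELATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Borwein proved that a convex relation is open throughout the core of its range whenever the range space is complete metrizable and the values are invariant under a closed generating cone. We give a short proof of this theorem, and of its dual form, directly from Baire's theorem. No open mapping or decomposition theorem is used, and neither space need be locally convex.

## 1. Preliminaries

We use the terminology of [**3**]. Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces. A *relation* $H\colon X\to Y$ assigns to each $x$ a possibly empty subset $H(x)$ of $Y$, and is *convex* when its graph is a convex set. Write $H(C):=\bigcup_{x\in C}H(x)$ and $H^{-1}(y):=\{x\mid y\in H(x)\}$. The *range* is $R(H):=H(X)$ and the *domain* is $D(H):=R(H^{-1})$.

Call $H$ *open at* $y_0\in R(H)$ if $H(x_0+U)$ is a neighborhood of $y_0$ whenever $y_0\in H(x_0)$ and $U$ is a zero neighborhood in $X$. Call $H$ *lower semicontinuous* (LSC) *at* $x_0\in D(H)$ if $H^{-1}$ is open at $x_0$.

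A set $A$ is *absorbing* if each vector $y$ satisfies $ty\in A$ for all small $t>0$. The *core* of $A$ consists of those $a\in A$ for which $A-a$ is absorbing. A convex cone $S\subset Y$ is *generating* if $Y=S-S$. We write $y\le_S y'$ for $y'-y\in S$; the cone may contain lines.

A complete metrizable $Y$ has a compatible complete invariant metric $d$ (see [**8**, Theorem 1.24]). We put $|y|:=d(y,0)$, so that $|-y|=|y|$, $|y+y'|\le|y|+|y'|$, and a series $\sum y_n$ converges if $\sum|y_n|<\infty$. Beyond this we need only Baire's theorem: if countably many closed sets cover a nonempty complete metric space, then one of them has an interior point.

## 2. The main result

DEFINITION 2.1. Let $H\colon X\to Y$ be a relation.

(a) For a convex cone $S\subset Y$, $H$ is *$S$-invariant* if $H(x)-S\subset H(x)$ for every $x$.

(b) For a convex cone $S\subset X$, $H$ is *$S$-isotone* if $H(x+S)\subset H(x)$ for every $x$.

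THEOREM 2.2 (Borwein [**3**, Theorem 2.2]). *Let $H\colon X\to Y$ be a convex relation between topological vector spaces.*

(a) *If $Y$ is complete metrizable and $H$ is $S$-invariant for some closed generating convex cone $S\subset Y$, then $H$ is open at every point of* $\operatorname{core}R(H)$.

(b) *If $X$ is complete metrizable and $H$ is $S$-isotone for some closed generating convex cone $S\subset X$, then $H$ is LSC at every point of* $\operatorname{core}D(H)$.

PROOF. If $H$ is $S$-isotone then $H^{-1}$ is $S$-invariant, so (b) is (a) applied to $H^{-1}$. For (a), translate the graph so that $0\in H(0)$ and $R(H)$ is absorbing. Given a zero neighborhood $U_0$ in $X$, we must show that $H(U_0)$ is a zero neighborhood in $Y$.

Choose zero neighborhoods $U_n$ with $\frac12(U_{n+1}+U_{n+1})\subset U_n$, and set

$$P_n:=\{s\in S\mid |s|<2^{-n},\ 2^ns\in H(U_n)\},\qquad V_n:=\overline{P_n-P_n}\qquad(n\ge0).$$

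Taking midpoints in the graph of $H$ gives

$$0\in P_{n+1}+P_{n+1}\subset P_n. \tag{2.1}$$

For any $s\in S$ there are $\lambda>0$ and $x$ with $\lambda s\in H(x)$. By convexity, $t\lambda s\in H(tx)\subset H(U_n)$ for small $t>0$. Hence

$$\text{for each } s\in S \text{ and each } n,\qquad s/m\in P_n\ \text{ for all large } m. \tag{2.2}$$

Since $Y=S-S$, the sets $mV_{n+1}$, $m\ge1$, cover $Y$, and so $V_{n+1}$ has an interior point by Baire's theorem. By (2.1), $V_n\supset V_{n+1}-V_{n+1}$. Thus every $V_n$ is a zero neighborhood. We show that $V_2\subset H(U_0)$.

Let $y\in V_2$. As $V_n=\overline{P_n-P_n}\subset(P_n-P_n)+V_{n+1}$, we can choose $s_n,t_n\in P_n$ in succession so that $y-\sum_{n=2}^N(s_n-t_n)\in V_{N+1}$ for all $N\ge2$. Points of $V_{N+1}$ lie within $2^{-N}$ of zero, so

$$y=\sum_{n\ge2}(s_n-t_n).$$

Since $|ns_n|\le n2^{-n}$, the series $z:=\sum_{n\ge2}ns_n$ converges, and $z\in S$. By (2.2), $z/m\in P_1$ for some $m\ge2$. Now $s_n\le_S(n/m)s_n$ for $n>m$, and $S$ is closed, so

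$$y\ \le_S\ z/m+(s_2+\dots+s_m). \tag{2.3}$$

By (2.1), the right side lies in $P_1+P_1\subset P_0\subset H(U_0)$. As $H$ is $S$-invariant, $y\in H(U_0)$. $\square$

REMARK 2.3. The difficulty in the theorem is that the graph of $H$ need not be closed, so a limit of points of $H(U_0)$ need not belong to $H(U_0)$. Inequality (2.3) removes this difficulty. It replaces the infinite tail of the series by the single vector $z/m$, and convexity is then needed only for a finite sum.

The decomposition theorem of Klee [**5**] and Andô [**1**] is the starting point of the proof in [**3**]. Here it comes out as a special case.

COROLLARY 2.4. *Let $Y$ be complete metrizable and let $S\subset Y$ be a closed generating convex cone. Then $(W\cap S)-(W\cap S)$ is a zero neighborhood for every zero neighborhood $W$.*

PROOF. Choose a zero neighborhood $N$ with $N-N\subset W$. The relation $Q\colon Y\to Y$ with graph $\{(s,y)\mid s\in S,\ y\le_S s\}$ is convex and $S$-invariant, and has range $Y$. By Theorem 2.2, $Q(N)=(N\cap S)-S$ is a zero neighborhood. Each $y\in N\cap Q(N)$ has the form $s-t$ with $s\in N\cap S\subset W\cap S$ and $t=s-y\in W\cap S$. $\square$

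## 3. A variant for absorbing sets

Some applications in [**3**] use a supplement to the theorem, in which the neighborhood $U_0$ is replaced by an absorbing set [**3**, Remark 2.3]. For a convex absorbing set $U$ the proof above applies as it stands, with $U_n:=U$ for all $n$. For an arbitrary absorbing set we do need a second series, and the following deduction is essentially Borwein's.

COROLLARY 3.1. *Under the hypotheses of Theorem* 2.2(a), *let $y_0\in H(x_0)\cap\operatorname{core}R(H)$ and let $U\subset X$ be absorbing. Then $H(x_0+U)$ is a neighborhood of $y_0$.*

PROOF. We may take $x_0=0$ and $y_0=0$. The argument for (2.2) shows that $H(U)$ is absorbing. Let $B_n:=\{s\in S\mid |s|<2^{-n}\}$, and suppose that there is an $s_n\in B_n\setminus H(U)$ for every $n\ge1$. With $z:=\sum ns_n$ we have $s_n\le_S z/n\in H(U)$ for large $n$, contrary to $S$-invariance. So some $B_n$ lies in $H(U)$. Then $H(U)$ contains $B_n-B_n$, which is a zero neighborhood by Corollary 2.4. $\square$

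REMARK 3.2. (a) The proof in [**3**] has two stages. It first quotes the open mapping theorem for closed convex relations, or alternatively Klee's theorem; the standard proofs of these rest on a category argument and successive approximation. It then argues by contradiction with a further sequence and series. Emelyanov and Gorokhova [**4**, Theorem 2.6] follow the same two stages for linear operators on ordered Fréchet spaces. Our proof of Theorem 2.2 has one stage: it is the usual proof of the open mapping theorem with the single extra step (2.3). By Corollary 2.4, any proof of the theorem must also yield the decomposition theorem.

(b) The ingredients are classical. The category argument and the successive approximation are those of Banach and Schauder (see [**2**] and [**8**, Theorem 2.11]), which Klee [**5**] adapted to cones. Dominating a rapidly convergent positive sequence by multiples of one vector is the standard device for proving continuity of positive linear maps (see [**7**]), and it is used in [**3**]. What we add is to build $H$ into the sets $P_n$ before applying Baire's theorem, and to use the domination device on the tail of the approximating series itself. We have not found this arrangement elsewhere.

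(c) The closest one-stage argument we know is that of Messerschmidt [**6**, Theorem 4.5], who applies Zabreĭko's lemma to a gauge built from the relation. That result concerns relations $c\mapsto Tc+D$ into a Banach space, where $D$ is a closed cone and $T$ is continuous, additive and positively homogeneous on a complete metric cone. It uses this continuity and completeness to pass to the limit, and neither is available in Theorem 2.2.
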